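# A short convergence proof for the Geary–Li two-class algorithm, with a correction for inconsistent inequalities

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Linear separation of two pattern classes, like the realization of a switching function by one threshold element, amounts to finding a vector $w$ with

$$Aw>0, \tag{1}$$

where $A$ is a real $N$ by $n$ matrix. Ho and Kashyap [1] solve (1) by repeatedly fitting $Aw$ to a positive vector $b$ and raising $b$ wherever the error $y=Aw-b$ is positive. Geary and Li [2] accelerate this procedure with a hyperbolic correction. Their main result, Theorem I, has two parts. If (1) is consistent, $\|y\|^2$ decreases strictly to zero and a solution appears after finitely many steps. If (1) is inconsistent, the iteration halts after finitely many steps at a nonzero error with no positive component.

This paper proves the first part in full from a single estimate, which also gives a geometric rate and a bound on the number of steps. **The second part cannot be proved as stated, because its claim of finite halting is false.** Example 1 refutes it with three inequalities in one unknown. Its remaining assertions are proved with the halting time allowed to be infinite, and the error is shown to converge to a certificate of inconsistency.

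The simplest earlier argument known to me is the textbook proof for the Ho–Kashyap algorithm [3, Section 5.9]. Both it and the proof in [2] expand the change in $\|y\|^2$ caused by a correction $d$ of $b$ into a form equivalent to

$$-d^t(2y-d)-\|AA^{\#}d\|^2,$$

and both draw the decrease from the first term. That term controls only the positive components of $y$. One further argument is then needed to exclude stalling, and another, by limits or by Liapunov's criterion, to bring the whole error to zero. The proof below uses the second term. Its component along one solution already controls all of $y$, so both further arguments disappear, together with the matrix expansion and the definiteness test of [2].

Several ideas are borrowed. The orthogonality of the error to a positive vector $Aw$ comes from Ho and Kashyap [1], who also state exponential convergence for their own algorithm. Measuring each correction against a fixed solution is the device of Novikoff's perceptron proof [4]. Bauschke and Kruk [5] study the related alternation of projections with reflections in an orthant. The monotone distance argument used for inconsistent systems is the Fejér argument of Agmon [6] and of Motzkin and Schoenberg [7]. Finally, [3] already cautions that the Ho–Kashyap algorithm has no bound on the time needed to disclose inconsistency.

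## THE TWO-CLASS ALGORITHM

Inequalities and absolute values of vectors are taken componentwise, so that $y\le0$ here permits $y=0$. The norm is Euclidean, and $A^{\#}$ is the Moore–Penrose inverse. No rank condition is imposed on $A$. Starting from any $b(0)>0$, algorithm (18) of [2] is

$$w(k)=A^{\#}b(k),\qquad y(k)=Aw(k)-b(k),\qquad b(k+1)=b(k)+d(k), \tag{2}$$

where, with the argument $k$ omitted,

$$d=ph,\qquad h_i=\sinh y_i+|\sinh y_i|,\qquad p=\frac1{\cosh(\max_i|y_i|)}. \tag{3}$$

The matrix $P=I-AA^{\#}$ is the orthogonal projection onto $L=\{z:A^tz=0\}$. Since $y(k)=-Pb(k)$,

$$y(k)\in L,\qquad y(k+1)=P[y(k)-d(k)]. \tag{4}$$

The inequalities $s\le\sinh s<s\cosh s$, valid for $s>0$, give

$$d_i=0\ \text{ if }y_i\le0,\qquad 2py_i\le d_i<2y_i\ \text{ if }y_i>0. \tag{5}$$

Thus subtracting $d$ reduces the absolute value of each positive component of $y$ and leaves the others unchanged. Hence

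$$\|y(k+1)\|\le\|y(k)-d(k)\|\le\|y(k)\|, \tag{6}$$

and the second inequality is strict unless $y(k)\le0$.

Put

$$q=\frac1{\cosh\|y(0)\|},\qquad \beta=\min_i b_i(0).$$

By (6), $p(k)\ge q$. Also $Aw(k)=b(k)+y(k)\ge b(0)+y(k)$, so

$$\max_i|y_i(k)|<\beta\quad\text{implies}\quad Aw(k)>0. \tag{7}$$

## THEOREM I

Call $z$ a *certificate* if $A^tz=0$, $z\le0$ and $z\ne0$. A certificate proves that (1) is inconsistent, since a solution would give $0=z^tAw<0$. By (4), any nonzero error $y(k)\le0$ is a certificate.

*Theorem I:* Apply the algorithm (2), (3) to (1) with any $b(0)>0$, and let $V(k)=\|y(k)\|^2$.

1) Suppose that (1) is consistent. Scale any solution $\hat w$ so that $c=A\hat w$ has unit norm, and let $\gamma=\min_i c_i>0$.

   a) For every $k$,
   $$V(k+1)\le(1-\gamma^2q^2)\,V(k).$$
   In particular, $V(k)$ decreases strictly as long as it is nonzero, and $V(k)\to0$.

   b) A solution is reached in finitely many steps: $Aw(k)>0$ whenever $V(0)e^{-k\gamma^2q^2}<\beta^2$.

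2) Suppose that (1) is inconsistent. Let $k^*$ be the first $k\ge0$ with $y(k)\le0$, or $k^*=\infty$ if there is none.

   a) The error $y(k)$ is never zero. For $k<k^*$, $V(k+1)<V(k)$. If $k^*$ is finite, then $y(k)$, $w(k)$, $b(k)$ and $V(k)$ are constant for $k\ge k^*$.

   b) Whether or not $k^*$ is finite, $y(k)$ converges to a certificate $y^*$.

*Proof:*

*Part 1:* Write $y,d,p$ for the values at step $k$. The vector $c$ is orthogonal to $L$, so $c^ty=0$. By (5),

$$c^td\ \ge\ p\,c^t(y+|y|)\ =\ p\,c^t|y|\ \ge\ q\gamma\|y\|.$$

The vector $y-d$ has projection $y(k+1)$ on $L$ and component $-c^td$ along the unit vector $c\perp L$. By Pythagoras' theorem and (6),

$$\|y(k+1)\|^2\ \le\ \|y-d\|^2-(c^td)^2\ \le\ (1-\gamma^2q^2)\|y\|^2.$$

This is (a). It gives $V(k)\le V(0)e^{-k\gamma^2q^2}$, and (b) follows from (7).

*Part 2:* By (7), $\|y(k)\|\ge\beta$ for all $k$. Before step $k^*$ the decrease in (6) is strict. At step $k^*$ the correction vanishes, so nothing changes afterward. This is (a).

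Let $y^*\in L$ be a cluster point of the bounded sequence $y(k)$. By (6), $\|y(k)\|$ and $\|y(k)-d(k)\|$ both tend to $\|y^*\|\ge\beta$. Since $d$ is a continuous function of $y$, it follows that $\|y^*-d(y^*)\|=\|y^*\|$. By (5) this forces $y^*\le0$, so $y^*$ is a certificate.

Every nonzero $d_i(k)$ now satisfies $0<d_i(k)<2[y_i(k)-y_i^*]$, and therefore

$$\|y(k+1)-y^*\|=\|P[y(k)-y^*-d(k)]\|\le\|y(k)-y^*\|.$$

These distances are nonincreasing and tend to zero along a subsequence. Hence $y(k)\to y^*$. ∎

### Other choices of the scalar $p(k)$

The proof of Part 1 uses (3) only through $q(y+|y|)\le d\le y+|y|$. It therefore also covers the Ho–Kashyap correction $d=p(y+|y|)$ for every constant $0<p\le1$, with $q=p$.

Part 1 holds as well for the optimum scalar in equation (26) of [2], which equals $h^ty/\|Ph\|^2$, provided the iteration is stopped if $y=0$. Indeed, if $y\ne0$, then $c^ty=0$ shows that $y$ has a positive component. Thus $(Ph)^ty=h^ty>0$, and the scalar is defined and positive. It minimizes $\|y-pPh\|$ over $p$, so each step reduces $V$ at least as much as (3) would from the same $y$. Statement (a) follows by induction, and (b) follows from (7).

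### Two supplements for inconsistent inequalities

Assume that (1) is inconsistent and that the correction is (3). The following statements replace the finite halting claimed in [2]. Neither is used in Theorem I.

*An added test finds a certificate in finitely many steps.* At step $k$, for each $m=1,\dots,N$, let $S$ index the $m$ smallest components of $y(k)$, with ties broken arbitrarily. Project $y(k)$ orthogonally onto $\{z\in L:z_i=0\text{ for }i\notin S\}$, and check whether the result is a certificate.

When $m$ is the number of negative components of $y^*$ and $k$ is large, $S$ is the support of $y^*$. The corresponding projections tend to $y^*$. They are therefore eventually negative on $S$, and the test succeeds.

*The vectors $b(k)$ and $w(k)$ converge geometrically.* Let $K=\{z\in L:z\le0\}$ and $y^+=(y+|y|)/2$. Hoffman's theorem [8] states that the distance from a point to the solution set of a solvable finite system of weak linear inequalities is at most a constant, depending only on the system, times the norm of the vector of violations. Thus $\operatorname{dist}(y,K)\le C\|y^+\|$ for all $y\in L$, and one may take $C\ge2$.

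By (7), $\max_i|y_i(k)|\ge\beta$. Since $(\sinh s)/s$ increases and $(\tanh s)/s$ decreases for $s>0$,

$$2qy^+\le d\le2\theta y^+,\qquad \theta=\frac{\tanh\beta}{\beta}<1.$$

Let $u$ be the point of $K$ nearest to $y=y(k)$, and put $\delta_k=\|y-u\|$. By (4) and $d^tu\le0$,

$$\delta_{k+1}^2\le\|y-u-d\|^2\le\delta_k^2-d^t(2y-d)\le\Bigl[1-\frac{4q(1-\theta)}{C^2}\Bigr]\delta_k^2 .$$

Hence the increments $\|d(k)\|\le2\|y^+(k)\|\le2\delta_k$ decay geometrically, which proves the claim for $b(k)$ and for $w(k)=A^{\#}b(k)$.

## EXAMPLES

*Example 1:* The case $k^*=\infty$ occurs. Take

$$A=[-1,\ 2,\ 6]^t,\qquad b(0)=[1,\ 1,\ 1]^t.$$

The system is inconsistent, since it requires both $-w>0$ and $2w>0$. Here $w(0)=7/41$ and $y(0)=[-48,-27,1]^t/41$.

Suppose that at some step $b_1=b_2=1$ and $s=y_3$ lies in $(0,1)$, as is true at $k=0$. Then $y_1=-w-1$ and $y_2=2w-1$, and $A^ty=0$ gives $w=(1-6s)/5$. Hence

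$$y=\Bigl[-\frac{6(1-s)}5,\ -\frac{3+12s}5,\ s\Bigr]^t.$$

Only the third component is positive, so $b_1$ and $b_2$ do not change. Since $P_{33}=1-36/41=5/41$ and $0<d_3<2s$, the next value of $s$ is

$$s'=s-\frac5{41}d_3,\qquad\text{with}\qquad \frac{31}{41}s<s'<s.$$

By induction, $y_3(k)>0$ for every $k$. The algorithm never halts, and $V(k)$ decreases strictly forever. This contradicts Part 2 of Theorem I in [2]. The faulty step there is the inference that, because $V$ cannot reach zero, its decrease must stop at some finite step. In this example the certificate $y^*=[-6/5,-3/5,0]^t$ is approached but never attained.

*Example 2:* The same failure occurs for distinct augmented patterns. Take the classes $\{-1,2,6\}$ and $\{1,-2,-6\}$ on the line, with all $b_i(0)=1$. After the usual change of sign in the second class, $A$ has rows $(1,a)$ and $(-1,a)$ for $a=-1,2,6$. Its columns are orthogonal. As long as the two halves of $b$ agree, the first weight is zero and each half of $y$ is the error of Example 1. Both halves therefore follow that example at every step.

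## THE MULTICLASS ALGORITHM

Theorem II of [2] asserts an analogue of Theorem I for $R$ classes. The proof above cannot be extended to it, because for $R=3$ that assertion fails even for a consistent system.

For three classes, the task is to find an affine map that sends each pattern of class $j$ strictly nearer to the vertex $e_j$ of an equilateral triangle than to the other vertices. With the initial choice (70) of [2] at unit scale, the algorithm starts from the least squares fit of the patterns to their vertices. It stops and reports inconsistency if every error $r$ in every class $j$ satisfies $r^t(e_j-e_i)\le0$ for all $i\ne j$.

Identify the plane with the complex numbers, and let $e_j=\omega^j$, where $\omega$ is a primitive cube root of unity. A point is strictly nearest to $e_j$ exactly when it is nonzero and makes an angle of less than $60^\circ$ with $e_j$. Let $\xi_1$ have modulus $1/2$ and argument $-60^\circ$, and let $\xi_2$ have modulus $\sqrt3/2$ and argument $30^\circ$. These two numbers are perpendicular, and their sum is $1$. Let class $j$ consist of $\omega^j\xi_1$ and $\omega^j\xi_2$. Rotation through $15^\circ$ is a solution, so the system is consistent.

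Under the identity map, the pattern $x=\omega^j\xi_l$ has error $r=x-e_j=-\omega^j\xi_{3-l}$. Summing over the six patterns gives

$$\sum r=0,\qquad \sum xr=-2\xi_1\xi_2\sum_j\omega^{2j}=0,\qquad \sum\bar xr=-6\operatorname{Re}(\bar\xi_1\xi_2)=0.$$

These are the normal equations, so the initial fit is the identity map. Each $-r$ makes an angle of at most $60^\circ$ with its vertex. The algorithm therefore stops at once, with nonzero error, and reports inconsistency. Its output is not a solution either, since $\omega^j\xi_1$ makes an angle of exactly $60^\circ$ with $e_j$.

## CONCLUSION

For a consistent two-class system, subtracting the correction does not lengthen the error, and the projection then removes at least a fixed fraction of its squared length. This one fact gives strict descent, geometric convergence and a solution in finitely many steps. For an inconsistent system the error converges to a certificate, but the finite halting asserted in [2] can fail. An added projection test restores a finite decision.

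## REFERENCES

1 Y C HO, R L KASHYAP
*An algorithm for linear inequalities and its applications*
IEEE Transactions on Electronic Computers Vol EC-14 pp 683–688 1965

2 L C GEARY, C C LI
*An improved generalized inverse algorithm for linear inequalities and its applications*
Spring Joint Computer Conference 1970; SRCC Report No 122 University of Pittsburgh

3 R O DUDA, P E HART, D G STORK
*Pattern classification*
Second edition Wiley New York 2001

4 A B J NOVIKOFF
*On convergence proofs on perceptrons*
Proceedings of the Symposium on the Mathematical Theory of Automata Vol 12 pp 615–622 1962

5 H H BAUSCHKE, S G KRUK
*The method of reflection-projection for convex feasibility problems with an obtuse cone*
Optimization Online preprint February 2002

6 S AGMON
*The relaxation method for linear inequalities*
Canadian Journal of Mathematics Vol 6 pp 382–392 1954

7 T S MOTZKIN, I J SCHOENBERG
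*The relaxation method for linear inequalities*
Canadian Journal of Mathematics Vol 6 pp 393–404 1954

8 A J HOFFMAN
*On approximate solutions of systems of linear inequalities*
Journal of Research of the National Bureau of Standards Vol 49 pp 263–265 1952
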